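\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\tr}{^{\top}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\spn}{span}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\bigskip}

\title{\Large How Many Latent Types Can a Dynamic Panel Control For?\\
A Sharp Ceiling for Generic Identification\\ under Unrestricted Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

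\maketitle

\begin{abstract}
We study dynamic treatment effects when sequential exchangeability holds only given a latent type, and treatment may depend on that type and on the entire observed history. There are $A$ treatments and a known number $K$ of types. Outcomes take $J$ values and are first-order Markov given type and treatment, and all paths have positive probability. Generic identification has a ceiling that does not rise with the length of the panel: $K^*=J+\lfloor (J-2)/(A-1)\rfloor$, which is $2J-2$ for a binary treatment. If $K\le K^*$, then for almost every outcome law and selection rule, $T\ge6$ periods after baseline identify the distribution of potential outcomes under every treatment sequence through period $T-1$. Period $T$ is also identified exactly when $K\le J$. If $K>K^*$, then for almost every outcome law and every selection rule, all nearby outcome laws with the same baseline distribution fit the data, however long the panel. The positive result also holds at almost all parameter values of a model of Bayesian learning with private signals, without the researcher imposing that model. Under staggered adoption the ceiling disappears: with $\ell=\lceil\log_JK\rceil$, any $T\ge5\ell$ generically identifies all but the last $2\ell-1$ periods.
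\end{abstract}

\newpage

\section{Introduction}

In many panels, units select into treatment on both permanent traits and past experience. Workers enter training after a bad spell in the labor market \citep{ashenfelter1985}. Patients change drugs as they learn how they respond to them \citep{crawford2005}. The linear estimators of \citet{anderson1982} and \citet{arellano1991} allow for both kinds of selection, but take the treatment effect to be constant. The methods of \citet{robins1986} allow heterogeneous and intertemporal effects, but assume sequential exchangeability given the observed history, which excludes selection on hidden traits.

\citet{marx2024} bring these two approaches together. In their model of Gaussian learning, sequential exchangeability fails as soon as units hold an informative private signal, and parallel trends fails unless untreated outcomes follow a random walk. Sequential exchangeability \emph{conditional on the fixed effect} still holds. They close by asking what can be identified when exchangeability is conditional on unobservables in this way.

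We answer this question, for generic structures, in the finite nonparametric model. Each unit has one of $K$ latent types, receives one of $A$ treatments in each period, and has one of $J$ outcomes. The distribution of the outcome depends freely on the period, the type, the current treatment and the previous outcome. The distribution of the treatment depends freely on the period, the type and the \emph{whole} observed history. All paths have positive probability. The researcher knows $K$, but has no external instrument, no untreated periods after baseline, and no model of choice.

Our main result (Theorem \ref{thm:main}) is that generic point identification is possible if and only if
\begin{equation}\label{eq:ceiling}
A(K-J)\le K-2 .
\end{equation}
When \eqref{eq:ceiling} holds and there are at least six periods after baseline, the data generically identify the type-specific outcome process in all periods but the last. They therefore identify the distribution of outcomes in those periods under any treatment sequence or adaptive policy. The last period is identified too when $K\le J$, and not otherwise. When \eqref{eq:ceiling} fails, the data generically place no local restriction on the outcome process beyond the distribution of the baseline outcome, and adding periods does not change this. With three labor market states and a binary program, for example, a panel can control for four types but not for five.

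The proof uses feedback as a source of instruments. Units with different early histories respond differently to the same late outcomes. If this variation is rich enough, the only moment conditions that hold after every early history are those that would hold under \emph{every} selection rule. These conditions can then be read off as the null space of an observed matrix, and we show that this null space determines the outcome process. The required richness is a rank condition on the same matrix. The argument works even when $K>J$, so that no single outcome can separate the types.

A result for almost every selection rule need not apply to rational choices, since a parametric choice model generates a null set of rules. We therefore study a finite version of the learning model of \citet{marx2024}, with logit payoff shocks. Theorem \ref{thm:learning} shows that the positive result holds at almost all values of its primitives. We also show that the ceiling depends on treatment being reversible. Under staggered adoption, with otherwise unrestricted timing, any number of types can generically be handled by a panel whose length is logarithmic in $K$, at the cost of a logarithmic number of final periods (Theorem \ref{thm:staggered}).

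The closest earlier work is by \citet{bdg2023}. Following the negative findings of \citet{chamberlain2022}, they study a binary choice model with a binary predetermined covariate and unrestricted feedback. They show that its coefficient is not point identified at any panel length, under a linear independence condition that requires at least three types. The negative part of our theorem extends their result beyond $J=A=2$. The positive part shows that the obstruction, once generalized, is generically the only one. The moment conditions we use are their feedback-robust moments, which \citet{bdg2025} develop for parametric outcome models. Our contribution is to recover these moments from the data, and a nonparametric outcome process from the moments. Related identified sets are characterized by \citet{honore2006} and \citet{botosaru2026}, and \citet{bonhomme2026} surveys the area.

Positive results for short panels have relied on other restrictions. When outcomes are independent given the type, $2\lceil\log_JK\rceil+1$ of them generically identify $K$ types \citep{allman2009}, so there is no ceiling. \citet{kasahara2009}, \citet{hushum2012} and \citet{ahn2026} allow dynamics under Markov assumptions, which learning generally violates for the observed process. Our use of distinct odds ratios to separate types is a version of the eigenvalue argument in \citet{hu2008} and that literature. Proximal methods \citep{deaner2018,ying2023} require proxies that are as rich as the confounder and obey exclusion restrictions. Among them, \citet{tien2022} uses instruments that move the treatment and the confounder jointly, as early histories do here, but his outcome proxy cannot affect treatment. \citet{bunting2024} allow choices to depend on the full history in a learning model with linear outcome equations and normality restrictions. \citet{zhang2026} allows dynamic selection in long panels.

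Section \ref{sec:framework} sets out the model, and Section \ref{sec:main} states and explains the ceiling. Sections \ref{sec:learning} and \ref{sec:staggered} treat learning and staggered adoption. Section \ref{sec:conclusion} notes what remains open. All proofs are in the two appendices.

\section{A Dynamic Framework with Latent Types}\label{sec:framework}

Fix integers $A,J,K\ge2$. A unit has a baseline outcome $Y_0$, and in periods $t=1,\dots,T$ it has a treatment $D_t\in\{0,\dots,A-1\}$ followed by an outcome $Y_t$. All outcomes lie in $\{1,\dots,J\}$. Write $H_t\equiv(Y_0,D_1,Y_1,\dots,D_t,Y_t)$ and $d^t\equiv(d_1,\dots,d_t)$. The researcher knows the distribution of $H_T$ but does not observe the type $\alpha\in\{1,\dots,K\}$.

\begin{assumption}[Outcome Dynamics]\label{as:outcome}
Potential outcomes satisfy
\[
Y_t(d^t)=\lambda_t\big(d_t,\,Y_{t-1}(d^{t-1}),\,\alpha,\,\varepsilon_t\big)
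\]
for unknown functions $\lambda_t$, with $Y_0(d^0)\equiv Y_0$ and $Y_t=Y_t(D^t)$.
\end{assumption}

\begin{assumption}[Sequential Exchangeability Given the Type]\label{as:se}
For each $t\ge1$, $(\varepsilon_t,\dots,\varepsilon_T)$ is independent of $(\alpha,Y_0,\varepsilon_1,\dots,\varepsilon_{t-1},D^t)$.
\end{assumption}

Assumption \ref{as:outcome} is a nonseparable version of the first-order dynamic panel model. Effects may vary with the type, the period, the previous outcome and the shock, and past treatments matter through the lagged outcome. Assumption \ref{as:se} excludes advance knowledge of shocks. It permits selection on the type, on private signals about it, and on everything observed so far.

Under these assumptions,
\begin{equation}\label{eq:law}
\Pr\{\alpha=k,H_T=h_T\}=\mu(k,y_0)\prod_{t=1}^T\pi_t(d_t\mid k,h_{t-1})\,q_t(y_t\mid k,y_{t-1},d_t).
\end{equation}
We call $\theta\equiv(\mu,q_1,\dots,q_T)$ the \emph{outcome law}, $\pi\equiv(\pi_1,\dots,\pi_T)$ the \emph{selection rule}, and $(\theta,\pi)$ a \emph{structure}. Any structure can be generated from independent uniform shocks, so \eqref{eq:law} is the full content of the assumptions for the distribution of $(\alpha,H_T)$. The distribution of potential outcomes is
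\begin{equation}\label{eq:po}
\Pr\{\alpha=k,\,Y_0=y_0,\,Y_1(d^1)=y_1,\dots,Y_t(d^t)=y_t\}=\mu(k,y_0)\prod_{j=1}^tq_j(y_j\mid k,y_{j-1},d_j).
\end{equation}
Thus $\theta^t\equiv(\mu,q_1,\dots,q_t)$ determines average effects through period $t$, type by type. The same formula evaluates a policy that sets each $d_j$ as a function of the history.

\begin{assumption}[Positivity]\label{as:pos}
All entries of the true $\mu$, $q_t$ and $\pi_t$ are positive.
\end{assumption}

A \emph{rival} is any structure with $K$ types that generates the true distribution of $H_T$. Rivals need not satisfy Assumption \ref{as:pos} or any condition introduced later. In particular, they may use fewer than $K$ types. We say that $\theta^t$ is \emph{identified} if every rival has the same $\theta^t$ after one permutation of the type labels. ``Almost every'' refers to Lebesgue measure on the relevant product of simplices.

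\section{Identification under Unrestricted Feedback}\label{sec:main}

\subsection{A Ceiling on the Number of Types}

Let $Q_{t,x,d}$ be the $J\times K$ matrix with entries $q_t(y\mid k,x,d)$. Let $\Delta_t(y\mid x,d)$ be the $K\times K$ diagonal matrix formed from its $y$th row. Inequality \eqref{eq:ceiling} says that $K\le K^*$, where
\[
K^*\equiv J+\Big\lfloor\frac{J-2}{A-1}\Big\rfloor .
\]
When $K\le K^*$, we split the panel at the date
\begin{equation}\label{eq:s}
s\equiv T-1\ \text{ if }K\le J,\qquad s\equiv T-2\ \text{ if }K>J.
\end{equation}
Define $L(x)\equiv\bigcap_d\row Q_{T,x,d}\subset\R^K$. Its elements are the functions of the type that have an unbiased estimator based on $Y_T$ under each treatment, given $Y_{T-1}=x$.

\begin{assumption}[Regular Outcome Law]\label{as:reg}
\
\begin{enumerate}[(a)]
\item For each $x$, the sum of the subspaces $\ker Q_{T,x,d}$, $d=0,\dots,A-1$, is direct.
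\item For each $(x,d)$: if $K\le J$, then $\rank Q_{T,x,d}=K$; if $K>J$, then
\[
\textstyle\sum_y\Delta_{T-1}(y\mid x,d)L(y)=\R^K .
\]
\item The following causal odds ratios are distinct across $k$:
\[
\mathrm{OR}_k\equiv\frac{q_s(1\mid k,1,1)\,q_s(2\mid k,1,0)}{q_s(2\mid k,1,1)\,q_s(1\mid k,1,0)} .
\]
\end{enumerate}
\end{assumption}

\begin{theorem}[The Ceiling]\label{thm:main}
Let Assumptions \ref{as:outcome}--\ref{as:pos} hold.
\begin{enumerate}[(a)]
\item Suppose $K\le J$, $T\ge4$, and $\theta$ satisfies Assumption \ref{as:reg}. Then $\theta^T$ is identified for almost every $\pi$.
\item Suppose $J<K\le K^*$, $T\ge6$, and $\theta$ satisfies Assumption \ref{as:reg}. Then $\theta^{T-1}$ is identified for almost every $\pi$. For every $\pi$ and every $d^T$, the distribution of $Y_T(d^T)$ is not identified.
\item Suppose $K>K^*$ and $T\ge1$. For almost every $\theta$ and every $\pi$, there is a neighborhood of $\theta$ in which each outcome law with the true marginal distribution of $Y_0$ belongs to some rival.
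\end{enumerate}
In cases (a) and (b), Assumption \ref{as:reg} holds for almost every $\theta$.
\end{theorem}

To see where \eqref{eq:ceiling} comes from, consider the units that share a history. The selection rule divides each type among the treatment arms. Within arm $d$, the current outcome cannot detect a change in the mix of types along $\ker Q_{t,x,d}$, which generically has dimension $K-J$ when $K>J$. The overall mix can move in $K-1$ directions. If $A(K-J)\ge K-1$, the arms can together hide any small change in that mix. An error in the outcome law can then be absorbed by the selection rule, one period after another. If $A(K-J)\le K-2$, at least one direction remains visible in the last period. The theorem shows that a single such direction is enough to recover the outcome law in all earlier periods.

In case (c), no contrast $\Pr\{Y_t(d^t)=y\}-\Pr\{Y_t(\tilde d^t)=y\}$ with $d^t\ne\tilde d^t$ is identified. By \eqref{eq:po} it is a polynomial in $\theta$ that is not constant for a fixed distribution of $Y_0$. It therefore takes an interval of values on the neighborhood in the theorem.

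\begin{remark}
The statements about almost every $\theta$ also hold within the classes in which $q_t$ does not depend on $t$, on the previous outcome, or on either (Lemma \ref{lem:generic}). Since part (c) covers \emph{all} nearby outcome laws, knowing that such a restriction holds does not raise the ceiling.
\end{remark}

\subsection{Feedback as a Source of Instruments}\label{sec:moments}

In this subsection $s$ may be any date with $1\le s<T$. Let $\psi$ be a real function of the late path $(y_s,d_{s+1},y_{s+1},\dots,d_T,y_T)$. A \emph{node} of date $t\in\{s+1,\dots,T\}$ is an initial segment $n=(y_s,d_{s+1},\dots,y_{t-1})$ of such a path, so it is a point at which $D_t$ is chosen. The nodes of date $s+1$ are the single outcomes $y$.

We define vectors in $\R^K$ by backward recursion. For a complete path $n$, let $m_n\psi\equiv\psi(n)\one$. For a node $n$ of date $t$ whose last outcome is $x$, let
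\begin{equation}\label{eq:rec}
m_{n,e}\psi\equiv\sum_y\Delta_t(y\mid x,e)\,m_{(n,e,y)}\psi,\qquad
m_n\psi\equiv m_{n,1}\psi,\qquad
b_{n,e}\psi\equiv m_{n,e}\psi-m_n\psi .
\end{equation}
Finally, let $M_{x,d}\psi\equiv\sum_y\Delta_s(y\mid x,d)\,m_y\psi$. The vector $m_n\psi$ lists the type-specific means of $\psi$ when treatment 1 is given from $n$ onward. The vector $b_{n,e}\psi$ is the effect of giving $e$ at $n$ instead. It is a type-specific \emph{blip} in the sense of \citet{robins1994}, and the next lemma is the usual blip decomposition.

\begin{lemma}\label{lem:blip}
In any structure, let $\{\alpha=k,H_{s-1}=h,D_s=d\}$ have positive probability, where $h$ ends in $x$. Then
\begin{equation}\label{eq:blip}
\E[\psi\mid k,h,d]=(M_{x,d}\psi)_k+\sum_n\sum_{e\ne1}\Pr\{n,e\mid k,h,d\}\,(b_{n,e}\psi)_k,
\end{equation}
where $\{n,e\}$ is the event that node $n$ is reached and $e$ is chosen there.
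\end{lemma}

Call a node \emph{open after $d$} if it can be reached following $D_s=d$ and a treatment other than 1 is permitted there. Every node is open except in Section \ref{sec:staggered}, where treatment 1 is absorbing. In both settings, a node that is open after some $d$ is open after $0$.

Call $\psi$ \emph{neutral} if its blips vanish at all nodes that are open after $0$. By \eqref{eq:blip}, the type-specific mean of a neutral function does not depend on how treatments are selected after period $s$. Let $\cB_y$ be the space of neutral functions that vanish unless $y_s=y$. The space of all neutral functions is $\cB=\bigoplus_y\cB_y$. For $d\in\{0,1\}$, define
\[
N_d\equiv\{\psi:\ M_{1,d}\psi=0,\ \text{and } b_{n,e}\psi=0\text{ for all $e$ and all $n$ open after }d\}.
\]
These are the feedback-robust moment functions of \citet{bdg2023,bdg2025}. They play the role of the first-differenced residual in the linear model. The space $N_d$ depends on the unknown outcome law. Let $R_d$ be its largest codimension over all outcome laws with $K$ types.

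Now let $\Pi_d$ be the observed matrix with one row for each history $h$ of periods $0,\dots,s-1$ that ends in outcome 1, one column for each late path, and entries $\Pr\{H_{s-1}=h,\,D_s=d,\,\text{late path}\}$. Lemma \ref{lem:blip} gives $N_d\subset\ker\Pi_d$, and hence $\rank\Pi_d\le R_d$.

\begin{proposition}[Identification from a Null Space]\label{prop:criterion}
Suppose $\theta$ is positive and
\begin{enumerate}[(i)]
\item $\rank\Pi_d=R_d$ for $d=0,1$;
\item $m_y$ maps $\cB_y$ onto $\R^K$ for every $y$;
\item the odds ratios $\mathrm{OR}_k$ are distinct.
\end{enumerate}
Then the types of any rival can be relabeled so that it has the true distribution of $(\alpha,H_s)$. With these labels, every $\psi\in\cB$ is also neutral for the rival, with the same vectors $m_y\psi$.
\end{proposition}

Condition (i) is a relevance condition for the early history as an instrument. It can be checked from the distribution of the data. With $s$ as in \eqref{eq:s}, Lemma \ref{lem:onto} in the appendix shows that $R_0=R_1=R$, where
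\begin{equation}\label{eq:R}
R\equiv K\,[1+(A-1)\nu]
\end{equation}
and $\nu$ is the number of nodes: $J$ if $K\le J$, and $J+AJ^2$ otherwise. With three outcomes, two treatments, four types and $T=6$, the condition is that two $216\times108$ matrices have rank $88$. The next lemma shows that almost every selection rule provides the necessary variation.

\begin{lemma}\label{lem:rich}
Let $\theta$ be positive and $d\in\{0,1\}$. Suppose at least $\codim N_d$ rows of $\Pi_d$ correspond to feasible histories after which every treatment is permitted. Then $\ker\Pi_d=N_d$ for almost every $\pi$.
\end{lemma}

\begin{remark}\label{rem:coin}
Some exceptional rules must be excluded. Suppose that in case (a) of Theorem \ref{thm:main}, $D_T$ is drawn uniformly at random but the researcher does not know this. Then $q_T$ is not identified, as we show after the proof of part (b). Identification thus comes from the response of treatment to history.
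\end{remark}

\section{Selection by Bayesian Learners}\label{sec:learning}

We now let units choose their treatments optimally. Each unit knows $\theta$ but not its own type. At baseline it receives a private signal $\xi$ from a finite set, with positive probabilities $\sigma(\xi\mid\alpha,Y_0)$. In period $t$ it observes $\xi$, $H_{t-1}$ and payoff shocks $\eta_t(0),\dots,\eta_t(A-1)$. It updates its belief by Bayes' rule and maximizes the expectation of
\[
\sum_{t=1}^T\rho^{\,t-1}\big[u_t(D_t,Y_t)+\eta_t(D_t)\big],\qquad \rho\in(0,1).
\]
The payoff shocks are i.i.d.\ standard Gumbel. The vector $(\alpha,Y_0,\xi)$, the outcome shocks and the payoff shocks are mutually independent. The \emph{primitives} are $(\theta,\sigma,u,\rho)$, where $\theta$ is positive and the payoffs $u_t(d,y)$ are arbitrary real numbers. With outcomes as in Assumption \ref{as:outcome}, this model satisfies Assumptions \ref{as:se} and \ref{as:pos}.

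\begin{theorem}[Learning]\label{thm:learning}
Suppose either $K\le J$ and $T\ge4$, or $J<K\le K^*$ and $T\ge6$. Define $s$ by \eqref{eq:s}. For every finite signal space and Lebesgue-almost every value of the primitives, $\theta^{s+1}$ and $\pi_1,\dots,\pi_s$ are identified.
\end{theorem}

Identification here is against all rivals, including those in which choices are not rational. The researcher need not know the payoffs, the discount factor or the signal structure. Early outcomes leave units with different beliefs, and units with different beliefs are moved to switch treatment by different late outcomes. This supplies the variation in condition (i) of Proposition \ref{prop:criterion}.

The theorem includes a signal space with one element, in which case sequential exchangeability holds given the observed history. Because $\pi_1,\dots,\pi_s$ are identified with or without private information, the data generically reveal whether treatment in those periods depends on the type given the history.

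\section{Staggered Adoption}\label{sec:staggered}

Let $A=2$ and suppose treatment cannot be reversed, so that $\pi_t(1\mid k,h)=1$ whenever $d_{t-1}=1$. An \emph{adoption rule} specifies the remaining probabilities. We take these to lie in $(0,1)$, and they may depend on the type and the whole history. The nodes open after $0$ are now those in which every treatment is $0$. No node is open after $1$.

\begin{theorem}[No Ceiling for an Absorbing Treatment]\label{thm:staggered}
Let Assumptions \ref{as:outcome} and \ref{as:se} hold with an absorbing binary treatment. For any $K$, let $\ell\equiv\lceil\log_JK\rceil$ and suppose $T\ge5\ell$. Then for almost every $\theta$, the vector $\theta^{\,T-2\ell+1}$ is identified under almost every adoption rule.
\end{theorem}

A unit that adopts makes no further choices. Its next $\ell$ outcomes therefore act as one measurement with $J^\ell\ge K$ values, and the treated arm hides no direction of the mix of types. The number of types that can be handled then grows exponentially with $T$, as it does without feedback.

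\section{Conclusion}\label{sec:conclusion}

In the finite Markov model with a known number of types, sequential exchangeability given the type can point identify dynamic treatment effects without a model of selection. When every treatment is always available, it does so generically, in all periods but possibly the last, if $K\le K^*$ and $T\ge6$. It generically fails to do so at any $T$ if $K>K^*$. Above that ceiling, point identification calls for finer outcome measurements or further restrictions, since more periods do not help. We have not shown that the panel lengths in our theorems are minimal. Nor have we studied estimation, which may be difficult because the matrices $\Pi_d$ are large and feedback may be weak.

\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs in Section \ref{sec:main}}

We repeatedly use the fact that a nonzero polynomial, or a nonzero real-analytic function on a connected open set, vanishes only on a null set. In particular, a matrix with polynomial entries that has rank at least $r$ at one point has rank at least $r$ almost everywhere. That point may lie on the boundary of the parameter space. Primes denote the objects of a rival, and $\iota_k$ is the $k$th unit vector in $\R^K$.

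\bigskip

\begin{proof}[Proof of Lemma \ref{lem:blip}]
Let $n_t$ be the realized node of date $t$, let $n_{T+1}$ be the realized late path, and set $Z_t\equiv(m_{n_t}\psi)_\alpha$. Then $Z_{T+1}=\psi$. By \eqref{eq:law} and \eqref{eq:rec},
\[
\E[Z_{s+1}\mid k,h,d]=(M_{x,d}\psi)_k,\qquad
\E[Z_{t+1}-Z_t\mid\alpha,H_{t-1},D_t]=(b_{n_t,D_t}\psi)_\alpha\quad(s<t\le T).
\]
Summing over $t$ and using $b_{n,1}=0$ gives \eqref{eq:blip}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
Fix a rival. It gives probability zero to treatment paths that are not permitted, so only open nodes contribute to its version of \eqref{eq:blip}. In Steps 1--3 we suppress the previous outcome $x=1$ and the period $s$ in $M$, $\Delta$ and $q$.

\emph{Step 1: the moment spaces agree.} Both $N_d$ and $N_d'$ lie in $\ker\Pi_d$ and have codimension at most $R_d$. By (i), $N_d=N_d'=\ker\Pi_d$ for $d=0,1$.

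Let $\psi\in\cB_y$ and choose $\bar y\ne y$. By (ii) and the positivity of $\theta$, some $\bar\psi\in\cB_{\bar y}$ satisfies $M_0(\psi+\bar\psi)=0$. Then $\psi+\bar\psi\in N_0=N_0'$, so it is neutral for the rival. Blips at nodes that begin with $y$ depend only on $\psi$, so $\psi\in\cB_y'$. Hence $\cB\subset\cB'$.

\emph{Step 2: the means agree up to a linear map.} Restricted to $\cB$, the maps $M_d$ and $M_d'$ have the same kernel $\cB\cap N_d$, and $M_d$ is onto $\R^K$. So $M_d'=C_dM_d$ on $\cB$ for an invertible $K\times K$ matrix $C_d$. On $\cB_y$ this reads
\[
\Delta'(y\mid d)\,m_y'=C_d\,\Delta(y\mid d)\,m_y .
\]
The right side is onto, so $\Delta'(y\mid d)$ is invertible. Therefore $m_y'=E_ym_y$ on $\cB_y$, where
\begin{equation}\label{eq:E}
E_y=\Delta'(y\mid d)^{-1}C_d\,\Delta(y\mid d).
\end{equation}
Because $m_y$ is onto, $E_y$ is the same matrix for $d=0$ and $d=1$.

\emph{Step 3: the linear map is a relabeling.} By \eqref{eq:E}, all the matrices $E_y$ and $C_d$ have their zeros in the same positions. At a nonzero position $(j,k)$,
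\[
q'(y\mid j,d)=q(y\mid k,d)\,\frac{C_d[j,k]}{E_y[j,k]}\qquad\text{for all $y$ and }d=0,1 .
\]
The last factor cancels from the odds ratio, so $\mathrm{OR}_j'=\mathrm{OR}_k$. By (iii), each row has at most one nonzero entry. Since $E_y$ is invertible, its nonzero positions form a permutation. The indicator of $\{y_s=y\}$ lies in $\cB_y$, and both $m_y$ and $m'_y$ send it to $\one$. Thus $E_y\one=\one$, and all the $E_y$ equal one permutation matrix. After relabeling, $m_y'=m_y$ on $\cB_y$. Both maps vanish on $\cB_{\bar y}$ for $\bar y\neq y$, so they agree on $\cB$.

\emph{Step 4: the latent distribution.} Choose $\psi_{y,k}\in\cB_y$ with $m_y\psi_{y,k}=\iota_k$. For any history $h$ and any treatment $d$, Lemma \ref{lem:blip} gives
\[
\E\big[1\{H_{s-1}=h,D_s=d\}\,\psi_{y,k}\big]=\Pr\{\alpha=k,\,H_s=(h,d,y)\}.
\]
This holds in both structures, and the left side depends only on the distribution of $H_T$.
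\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rich}]
A \emph{plan} assigns a permitted treatment to every node. For a type $k$ and a plan $p$, let $F_{k,p}(\psi)$ be the mean of $\psi$ for that type when $Y_{s-1}=1$, $D_s=d$, and later treatments follow $p$. This mean is given by the right side of \eqref{eq:blip}, so it vanishes on $N_d$.

Conversely, suppose $F_{k,p}(\psi)=0$ for all $k$ and $p$. The plan that always gives treatment 1 shows that $M_{1,d}\psi=0$. Given an open node $n$ and a treatment $e$, take the plan that follows the treatments in $n$ along $n$, gives $e$ at $n$, and gives 1 everywhere else. Only $n$ and its initial segments contribute blips to \eqref{eq:blip}, and $n$ is reached with positive probability. Induction on the length of $n$ gives $b_{n,e}\psi=0$. So $N_d$ is the common kernel of the functionals $F_{k,p}$, and $r\equiv\codim N_d$ of them, say $F_{k_i,p_i}$ for $i\le r$, are linearly independent.

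Choose distinct histories $h_1,\dots,h_r$ as in the statement. Before period $s$, give every permitted treatment positive probability. Set $\pi_s(d\mid k,h_i)=1\{k=k_i\}$, and follow $p_i$ after $(h_i,d)$. Row $h_i$ of $\Pi_d$ is then a positive multiple of $F_{k_i,p_i}$, so $\rank\Pi_d\ge r$. The entries of $\Pi_d$ are polynomials in $\pi$, so this inequality holds for almost every $\pi$. Together with $N_d\subset\ker\Pi_d$, it proves the lemma.
\end{proof}

The next two lemmas use the following restatement of Assumption \ref{as:reg}(a). For $J\times K$ matrices $Q_0,\dots,Q_{A-1}$, the sum of their kernels is direct if and only if the map
\begin{equation}\label{eq:diff}
(f_e)_e\ \longmapsto\ \big(Q_e\tr f_e-Q_1\tr f_1\big)_{e\ne1}
\end{equation}
is onto $(\R^K)^{A-1}$. Indeed, $(c_e)_{e\ne1}$ is orthogonal to its range exactly when $c_e\in\ker Q_e$ for every $e$, where $c_1\equiv-\sum_{e\ne1}c_e$.

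\begin{lemma}\label{lem:onto}
Let $K\le K^*$, let $s$ be as in \eqref{eq:s}, and let every node be open. Suppose $\theta$ is positive and satisfies Assumption \ref{as:reg}(a) and (b).
\begin{enumerate}[(1)]
\item For all $y$, $e$ and $a\in\R^K$, some $\psi$ supported on paths that begin with $(y,e)$ has $m_{y,e}\psi=a$ and zero blips at all dates after $s+1$.
\item $m_y$ maps $\cB_y$ onto $\R^K$.
\item $\codim N_d=R_d=R$ for $d=0,1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $K\le J$, the claim is that $Q_{T,y,e}\tr$ is onto, which is Assumption \ref{as:reg}(b). If $K>J$, write $a=\sum_{x}\Delta_{T-1}(x\mid y,e)\,a_x$ with $a_x\in L(x)$. For each $x$ and $d_T$, let $\psi(y,e,x,d_T,\cdot)$ be a vector $f$ with $Q_{T,x,d_T}\tr f=a_x$.

(2) Add the functions in (1) over $e$, using the same $a$ for each.

(3) For every outcome law, $N_d$ is the kernel of the map $\psi\mapsto\big(M_{1,d}\psi,(b_{n,e}\psi)_{n,\,e\ne1}\big)$ into $\R^R$. So $R_d\le R$, and it suffices to show that the map is onto at $\theta$. By \eqref{eq:diff}, the blips of date $T$ can be set freely, one node at a time. If $s=T-2$, adding functions from (1) with $e\ne1$ then sets the blips of date $T-1$ without changing those of date $T$. Finally, by (2), adding an element of $\cB_1$ sets $M_{1,d}\psi$ without changing any blip.
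\end{proof}

For part (c) of the theorem, define the linear map
\[
\Gamma_{t,x}:\ (w_d)_d\in(\R^K)^A\ \longmapsto\ \Big(\sum_dw_d,\ (Q_{t,x,d}\,w_d)_d\Big).
\]
The columns of each $Q_{t,x,d}$ sum to one. The range of $\Gamma_{t,x}$ therefore lies in the hyperplane $\mathcal H\equiv\{(v,(p_d)_d):\one\tr v=\sum_d\one\tr p_d\}$.

\begin{lemma}\label{lem:generic}
If $K\le K^*$, Assumption \ref{as:reg} holds for almost every $\theta$. If $K>K^*$, then for almost every $\theta$ each $\Gamma_{t,x}$ has range $\mathcal H$. Both statements remain true if the kernels are required not to depend on $t$, on $x$, or on either.
\end{lemma}

\begin{proof}
Assumption \ref{as:reg}(c) requires finitely many polynomials to be nonzero, and none of them vanishes identically on any of these classes. The other conditions are lower bounds on the ranks of polynomial matrices. For Assumption \ref{as:reg}(a) this follows from \eqref{eq:diff}. Given (a), Assumption \ref{as:reg}(b) with $K>J$ says that for each $(x,d)$ the map
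\[
(f_{y,e})\ \longmapsto\ \Big(\sum_y\Delta_{T-1}(y\mid x,d)\,Q_{T,y,1}\tr f_{y,1},\ \big(Q_{T,y,e}\tr f_{y,e}-Q_{T,y,1}\tr f_{y,1}\big)_{y,\,e\ne1}\Big)
\]
is onto. It therefore suffices to give one example of the rank conditions with $Q_{t,x,d}=Q_d$.

Any subspace $\spn(\one,u_2,\dots,u_J)$ of $\R^K$ is the row space of a positive $J\times K$ matrix whose columns sum to one. To see this, take rows $(\one+\epsilon u_j)/J$ for $j\ge2$ and first row $(\one-\epsilon\sum_ju_j)/J$, with $\epsilon>0$ small. So we need only choose the row spaces $U_d$. If $K\le J$, take $U_d=\R^K$.

If $J<K\le K^*$, let $z\equiv(1,2,\dots,K)\tr$, with products and powers taken entrywise. Consider $U_d=\spn(\one,z,u_{d3},\dots,u_{dJ})$ and two requirements.

The first is that the sum of the spaces $U_d^\perp$ is direct. This can be met because, by \eqref{eq:ceiling}, the $(K-2)$-dimensional space $\{\one,z\}^\perp$ contains $A$ independent subspaces of dimension $K-J$.

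The second is that $U_d+zU_d=\R^K$ for each $d$. This is met by $u_{dj}=z^{2j-3}$, because $U_d+zU_d$ then contains $z^0,z^1,\dots,z^{2J-2}$ and $K\le2J-2$.

Each requirement is a lower bound on ranks of matrices that are polynomial in the vectors $u_{dj}$, so some choice meets both. The first gives Assumption \ref{as:reg}(a). Since $\one,z\in L(y)$ for all $y$, the sum in Assumption \ref{as:reg}(b) contains $U_d+zU_d$, and the second gives (b).

If $K>K^*$, then $A(K-J)\ge K-1$. Choose subspaces $V_d\subset\one^\perp$ of dimension $K-J$ whose sum is $\one^\perp$, and let $U_d=V_d^\perp$. Each $Q_d$ then has rank $J$ and kernel $V_d$. Given $(v,(p_d)_d)\in\mathcal H$, choose $w_d$ with $Q_dw_d=p_d$. The remainder $v-\sum_dw_d$ lies in $\one^\perp$, so it can be removed by adding an element of $V_d$ to each $w_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The last sentence of the theorem is part of Lemma \ref{lem:generic}.

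\emph{Identification in (a) and (b).} The matrix $\Pi_d$ has $(AJ)^{s-1}$ rows and $J(AJ)^{T-s}$ columns. By Lemma \ref{lem:onto}(3), $R$ is at most the number of columns. The conditions on $T$ give $s-1\ge T-s+1$, so
\begin{equation}\label{eq:rows}
(AJ)^{s-1}\ge R .
\end{equation}
Lemmas \ref{lem:rich} and \ref{lem:onto} now give condition (i) of Proposition \ref{prop:criterion} for almost every $\pi$. Conditions (ii) and (iii) are Lemma \ref{lem:onto}(2) and Assumption \ref{as:reg}(c). Hence every rival, after relabeling, has the true distribution of $(\alpha,H_s)$. That distribution is positive, so it determines $\theta^s$ and $\pi_1,\dots,\pi_s$.

It remains to recover $q_{s+1}$. Fix $x$, $e$ and $y$, and let $a\equiv q_{s+1}(y\mid\cdot,x,e)\in\R^K$. Let $\psi$ vanish unless $y_s=x$. On paths that begin with $(x,e)$, set $\psi=1\{y_{s+1}=y\}$, so that $m_{x,e}\psi=a$. On paths that begin with $(x,\tilde e)$ for $\tilde e\ne e$, use the function from Lemma \ref{lem:onto}(1) with the same $a$. Then $\psi\in\cB_x$. By Proposition \ref{prop:criterion}, $\psi$ is neutral for the rival and
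\[
q'_{s+1}(y\mid\cdot,x,e)=m'_{x,e}\psi=m_x'\psi=m_x\psi=a .
\]
So $\theta^{s+1}$ is identified. This is $\theta^T$ in (a) and $\theta^{T-1}$ in (b).

\emph{Notation for the negative results.} For a history $h$ through period $t-1$ that ends in $x$, define
\[
v(h)_k\equiv\Pr\{\alpha=k,h\},\quad w_d(h)_k\equiv\Pr\{\alpha=k,h,D_t=d\},\quad p_d(h)_y\equiv\Pr\{h,D_t=d,Y_t=y\}.
\]
Then $\Gamma_{t,x}w(h)=(v(h),p(h))$ and $\pi_t(d\mid k,h)=w_d(h)_k/v(h)_k$.

\emph{The last period in (b).} Let $d$ be the last element of $d^T$, and choose $e\ne d$. Write $Q_d$ and $Q_e$ for the period-$T$ matrices at $x=1$. Since $K>J$, there is a nonzero $z\in\ker Q_e$. It satisfies $\one\tr z=\one\tr Q_ez=0$, and $Q_dz\ne0$ by Assumption \ref{as:reg}(a). For each history $h$ through period $T-1$ that ends in 1, let $c\equiv\one\tr w_d(h)$ and set
\[
Q_d'\equiv Q_d+\epsilon\,Q_dz\one\tr,\qquad w_d'(h)\equiv w_d(h)-\epsilon c z,\qquad w_e'(h)\equiv w_e(h)+\epsilon c z .
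\]
Leave everything else unchanged. For small $\epsilon\neq0$ this defines a structure. It is a rival, because $Q_d'w_d'(h)=Q_dw_d(h)$ and $Q_ew_e'(h)=Q_ew_e(h)$. By \eqref{eq:po}, it shifts the distribution of $Y_T(d^T)$ by $\epsilon\Pr\{Y_{T-1}(d^{T-1})=1\}\,Q_dz\ne0$.

For Remark \ref{rem:coin}, take any nonzero $z$ with $\one\tr z=0$, and also replace $Q_e$ by $Q_e-\epsilon Q_ez\one\tr$. Uniform assignment gives $\one\tr w_e(h)=c$, so the data are again unchanged. Here $Q_dz\ne0$ because $Q_d$ has rank $K$.

\emph{Part (c).} By Lemma \ref{lem:generic}, we may assume that every $\Gamma_{t,x}$ has range $\mathcal H$. Let $\theta'$ have the true marginal distribution of $Y_0$. When $\theta'$ is near $\theta$, each $\Gamma_{t,x}'$ also has range $\mathcal H$, because its rank cannot fall and its range stays inside $\mathcal H$. The rank is thus locally constant, and the Moore--Penrose inverse $(\Gamma'_{t,x})^+$ is continuous in $\theta'$.

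We construct, by induction on the length of $h$, vectors $v'(h)$ such that $\one\tr v'(h)=\Pr\{h\}$ and $v'(h)\to v(h)$ as $\theta'\to\theta$. Start from $v'(y_0)\equiv\mu'(\cdot,y_0)$. Given $v'(h)$, the point $(v'(h),p(h))$ lies in $\mathcal H$. Define
\[
w'(h)\equiv w(h)+(\Gamma_{t,x}')^+\big[(v'(h),p(h))-\Gamma_{t,x}'w(h)\big],\qquad
v'(h,d,y)\equiv\Delta_t'(y\mid x,d)\,w_d'(h).
\]
Then $\Gamma_{t,x}'w'(h)=(v'(h),p(h))$, and $w'(h)\to w(h)$. Hence $\one\tr v'(h,d,y)=p_d(h)_y$ and $v'(h,d,y)\to v(h,d,y)$, which completes the induction.

There are finitely many histories, and every $w(h)$ is positive. So every $w'(h)$ is positive for $\theta'$ in some neighborhood of $\theta$. The rule $\pi_t'(d\mid k,h)\equiv w_d'(h)_k/v'(h)_k$ then makes $(\theta',\pi')$ a rival.
\end{proof}

\section{Proofs in Sections \ref{sec:learning} and \ref{sec:staggered}}

\begin{proof}[Proof of Theorem \ref{thm:learning}]
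Assumption \ref{as:reg} holds for almost every $\theta$. By the identification part of the proof of Theorem \ref{thm:main}, it suffices to show, for each $d\in\{0,1\}$, that $\rank\Pi_d=R$ at almost all primitives.

Posterior beliefs are rational functions of $(\theta,\sigma)$ with positive denominators. Values are obtained backward by taking expectations and logarithms of sums of exponentials, and choice probabilities are logit. So the entries of $\Pi_d$ are real-analytic in the primitives, and the formulas remain analytic when $\rho$ ranges over $\R$. It is therefore enough to find one point with $\rho=0$ at which $\rank\Pi_d=R$. We take $\xi$ independent of $(\alpha,Y_0)$ and $u_t=0$ for $t\le s$. Treatments through period $s$ are then uniform.

\emph{Step 1: the late periods.} Let the kernels of periods $s,\dots,T$ not depend on the previous outcome. For a node $n$, let $r_n(k)$ be the product of the probabilities $q_t(y_t\mid k,d_t)$ of the outcomes in $n$, with $d_s=d$. Choose positive kernels such that
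\begin{itemize}
\item the map \eqref{eq:diff} is onto in each period $t>s$;
\item Assumption \ref{as:reg}(b) holds;
\item the ratios $r_n(1)/r_n(K)$ are distinct among nodes of the same date.
\end{itemize}
The first two conditions hold for almost all such kernels, by Lemma \ref{lem:generic}. So does the third. Two distinct nodes of the same date differ in $(d_t,y_t)$ for some $t$. Their ratios can be made unequal through the period-$t$ kernel, with the other kernels free of $k$. Equality of the ratios is therefore a nontrivial polynomial equation.

Choose $\Lambda>1$ so large that, within each date, the cutoffs
\[
z_{n,e}\equiv\big(\Lambda^e\,r_n(1)/r_n(K)\big)^{1/(K-1)},\qquad e=1,\dots,A-1,
\]
are all distinct. Put $z_{n,0}\equiv0$ and $z_{n,A}\equiv\infty$. Since \eqref{eq:diff} is onto, for $t>s$ and any $\kappa_t>0$ we can choose payoffs with
\[
Q_{t,e}\tr u_t(e,\cdot)-Q_{t,e-1}\tr u_t(e-1,\cdot)=\kappa_t(\iota_K-\Lambda^e\iota_1),\qquad e=1,\dots,A-1 .
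\]

Consider a unit whose belief at the start of period $s$ is proportional to $(z,z^2,\dots,z^K)$, for a scalar $z>0$. Its belief at node $n$ is proportional to $r_n(k)z^k$. Its expected payoff from $e$ exceeds that from $e-1$ exactly when $z>z_{n,e}$. Its probability $F_{n,e}(z)$ of choosing $e$ at a node $n$ of date $t$ is positive and analytic in $z$. Away from the cutoffs,
\begin{equation}\label{eq:step}
F_{n,e}(z)\to1\{z_{n,e}<z<z_{n,e+1}\}\qquad\text{as }\kappa_t\to\infty .
\end{equation}
Let $g_n(z)>0$ be the product of the choice probabilities of the treatments in $n$, with $g_n=1$ at date $s+1$. It depends only on the scales $\kappa_j$ of earlier dates.

\emph{Step 2: linear independence.} We claim that the $\kappa_t$ can be chosen so that the $R$ functions
\begin{equation}\label{eq:family}
z^k,\qquad z^kg_n(z)F_{n,e}(z)\qquad(1\le k\le K,\ n\text{ a node},\ e\ne1)
\end{equation}
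are linearly independent on $(0,\infty)$. We proceed by date, starting from the independent functions $z^k$. Suppose the scales before date $t$ have been fixed and the functions from those dates, together with the $z^k$, are independent. Replace each $F_{n,e}$ of date $t$ by its limit in \eqref{eq:step}. A linear relation that holds away from the cutoffs has the form
\[
a(z)+\sum_{n\text{ of date }t}g_n(z)\sum_eP_{n,e}(z)\,1\{z_{n,e}<z<z_{n,e+1}\}=0 .
\]
Here $a$ is a combination of the earlier functions, the $P_{n,e}$ are polynomials, and $P_{n,1}=0$.

Between two consecutive cutoffs, the left side agrees with a function that is analytic on all of $(0,\infty)$. That function vanishes on an interval and hence everywhere. Crossing $z_{n,e}$ changes it by $g_n(P_{n,e}-P_{n,e-1})$. So $P_{n,e}=P_{n,e-1}$ for all $e\ge1$, and every $P_{n,e}$ equals $P_{n,1}=0$. Then $a=0$, so its coefficients vanish too.

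The limiting functions are thus independent, and their values at some finite set of points other than the cutoffs form a nonsingular matrix. By \eqref{eq:step}, that matrix remains nonsingular for large finite $\kappa_t$. This proves the claim.

Write the functions in \eqref{eq:family} as $f_1(\tau),\dots,f_R(\tau)$, with $z=\exp(\tau)$. The Wronskian $W$ of linearly independent analytic functions on an interval is not identically zero \citep[see][]{bostan2010}. Choose $\tau^*$ with $W(\tau^*)\ne0$. For distinct integers $i_1,\dots,i_R$, Taylor expansion gives
\begin{equation}\label{eq:wronski}
\det\big[f_j(\tau^*+\epsilon i_l)\big]_{j,l}
=\epsilon^{R(R-1)/2}\left(W(\tau^*)\,\frac{\prod_{l<l'}(i_{l'}-i_l)}{\prod_{j<R}j!}+o(1)\right).
\end{equation}
This is nonzero for small $\epsilon>0$.

\emph{Step 3: the early periods.} We now choose $\mu$ and $q_1,\dots,q_{s-1}$ so that different histories lead to different beliefs of the form used in Step 1. Because $\rho=0$, these choices do not affect the functions $f_j$. For $1\le t<s$, let $\omega_{tk}\equiv\exp(\epsilon k(AJ)^t)$ and
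\[
G_t(w)\equiv(1+w)^{AJ-1-(A-1)K}\prod_{k=1}^K\ \sum_{i=0}^{A-1}(w/\omega_{tk})^i=\sum_{j=0}^{AJ-1}c_{tj}w^j .
\]
The exponent of $1+w$ is positive by \eqref{eq:ceiling}, and all the coefficients $c_{tj}$ are positive. Also, $G_t(\zeta\omega_{tk})=0$ for every $A$th root of unity $\zeta\ne1$. Hence the sum of $c_{tj}\omega_{tk}^j$ over $j$ in any one residue class modulo $A$ equals $G_t(\omega_{tk})/A$. With $j(e,y)\equiv A(y-1)+e$, the formula
\[
q_t(y\mid k,x,e)\equiv\frac{A\,c_{t,j(e,y)}\,\omega_{tk}^{\,j(e,y)}}{G_t(\omega_{tk})}
\]
therefore defines positive probability kernels. Let $\mu(k,y_0)$ be proportional to
\[
\exp\big(k(\tau^*+\epsilon y_0)\big)\prod_{t=1}^{s-1}G_t(\omega_{tk}).
\]
After a history $h$ through period $s-1$, the probability of type $k$ is then proportional to $z(h)^k$, where
\[
z(h)\equiv\exp\big(\tau^*+\epsilon\,i(h)\big),\qquad i(h)\equiv y_0+\sum_{t=1}^{s-1}(AJ)^t\,j(d_t,y_t).
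\]
The integers $i(h)$ are distinct, because they have different expansions in base $AJ$. By \eqref{eq:rows}, we can select $R$ histories that end in outcome 1. Fix $\epsilon$ so that \eqref{eq:wronski} is nonzero for their integers.

By Lemma \ref{lem:blip}, entry $h$ of $\Pi_d\psi$ is a positive multiple of
\[
\sum_kz^k\Big[(M_{1,d}\psi)_k+\sum_n\sum_{e\ne1}g_n(z)F_{n,e}(z)\,r_n(k)\,(b_{n,e}\psi)_k\Big]\qquad\text{at }z=z(h).
\]
If $\Pi_d\psi=0$, this combination of the functions \eqref{eq:family} vanishes at the $R$ selected points. All its coefficients are then zero, so $\psi\in N_d$. Thus $\ker\Pi_d=N_d$, and $\rank\Pi_d=R$ by Lemma \ref{lem:onto}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:staggered}]
Set $s\equiv T-2\ell+1$, so that $s-1\ge3\ell$. We verify the conditions of Proposition \ref{prop:criterion}. Almost every $\theta$ is positive and satisfies condition (iii).

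\emph{Condition (i).} The equations that define $N_d$ have coefficients that are polynomial in $\theta$. So $\codim N_d=R_d$ for almost every $\theta$. These equations involve the values of $\psi$ only on paths along which treatment is never reversed. There are at most $2\ell J^{2\ell}\le J^{3\ell}$ such paths, so $R_d\le J^{3\ell}$. There are $J^{s-1}\ge J^{3\ell}$ never-treated histories that end in outcome 1. Lemma \ref{lem:rich} therefore gives (i) for almost every adoption rule.

\emph{Condition (ii).} For almost every $\theta$, the following holds for each $t\in\{s+1,\dots,s+\ell\}$, each previous outcome $x$ and each $d\in\{0,1\}$: the $K$ type-specific distributions of $(Y_t,\dots,Y_{t+\ell-1})$ under constant treatment $d$ are linearly independent. These periods are observed, because $s+2\ell-1=T$. The property is a rank condition, so one example suffices. Give the types distinct words of length $\ell$ in $J$ letters, and let each type produce its word cyclically with probability one. Under this property, every vector in $\R^K$ is the vector of type-specific means of some function of those $\ell$ outcomes.

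Fix $y$ and $a\in\R^K$. Choose a function $f(y_{s+1},\dots,y_{s+\ell})$ whose type-specific means, starting from $Y_s=y$ and without treatment, equal $a$. For each never-treated node $n$ that begins with $y$ and has date $t\le s+\ell$, let $a_n$ be the vector of type-specific means of $f$ given the outcomes in $n$, again without treatment. Choose a function $f_n(y_t,\dots,y_{t+\ell-1})$ whose type-specific means equal $a_n$ when treatment starts at $n$. Define
\[
\psi\equiv
\begin{cases}
f & \text{on paths that begin with $y$ and are untreated through period $s+\ell$,}\\
f_n & \text{on paths that begin with $y$ and are first treated at such a node $n$,}\\
0 & \text{on paths that do not begin with $y$.}
\end{cases}
\]
By the choice of $f_n$, $m_n\psi=a_n$ at each of these nodes. Iterated expectations in \eqref{eq:rec} then give $m_{n,0}\psi=a_n$, so the blips there vanish. At every other open node, $\psi$ does not depend on the continuation, so the blips vanish there too. Hence $\psi\in\cB_y$ and $m_y\psi=a$.

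Proposition \ref{prop:criterion} now identifies the distribution of $(\alpha,H_s)$. For $t\le s$, every event $\{\alpha=k,Y_{t-1}=x,D_t=d\}$ has positive probability, so this distribution determines $\theta^s$.
\end{proof}

\newpage
\end{document}
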